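# Which Cluster-DAGs Allow Complete Causal Discovery With Latent Confounders?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster graphs let an expert state which groups of variables may cause one another and which may be confounded. The Cluster-FCI algorithm of Ruiz de Vargas, Padh and Kilbertus uses this knowledge for causal discovery. Its authors proved soundness and conjectured completeness for ancestral cluster graphs. We prove the conjecture and determine exactly how far it extends. Call a cluster graph *closed* if every cluster that is confounded with a descendant is a parent of that descendant and passes all its parents and siblings on to it. When cluster edges are read as permissions, Cluster-FCI is sound and complete if and only if the cluster graph is closed. For every fixed cluster graph that is not closed, deciding whether an edge mark is identified is coNP-complete. Hence, unless P = NP, Cluster-FCI is complete on every cluster graph on which any efficient method can be. When each cluster edge must also be realized, Cluster-FCI is sound and complete exactly for the ancestral cluster graphs.

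## 1 Introduction

Conditional independences determine a causal graph only up to Markov equivalence, and latent confounders add to the ambiguity. Background knowledge removes part of it. An algorithm that uses such knowledge should be *sound*, reporting only what holds in all remaining graphs, and *complete*, reporting every edge mark that they share.

Cluster-DAGs (Anand et al., 2023) express knowledge about groups of variables. Ruiz de Vargas et al. (2026), abbreviated RPK below, use them to guide constraint-based discovery. Their Cluster-PC algorithm is sound and complete without latent variables. With latent variables, the cluster graph is an acyclic directed mixed graph (a C-ADMG), and their Cluster-FCI algorithm (C-FCI) is only shown to be sound. They conjecture that C-FCI is complete for ancestral C-ADMGs, and ask for which kinds of knowledge an extension of FCI can be complete.

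We settle the conjecture and answer the question for cluster graphs. Our contributions are:

- We prove that C-FCI is sound and complete for all *closed* C-ADMGs, a class that strictly contains the ancestral ones (Theorem 1). No new orientation rule is needed. Each remaining circle takes both values in causal graphs that respect the cluster knowledge.
- We show that C-FCI fails on every other C-ADMG. If each cluster edge is required to be realized, the exact condition is ancestrality (Theorem 2).
- We prove a complexity dichotomy. Complete orientation takes polynomial time for closed C-ADMGs and is coNP-complete for each fixed C-ADMG that is not closed (Theorem 3).

### 1.1 Related work

**Completeness with background knowledge.** Meek (1995) treats the case without latent variables. Zhang (2007, 2008) proves that the FCI rules are complete without background knowledge. Completeness is also known for tiers that are not confounded with each other (Andrews et al., 2020), for local knowledge (Wang et al., 2022), and under graphical restrictions (Venkateswaran and Perković, 2024). Bang and Didelez (2025) prove soundness for tiers that may be confounded.

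**Hardness.** Wang and Zhou (2026) show that complete orientation is NP-hard when the expert may prescribe individual edge marks, and tractable when only tails are prescribed. Like them, we reduce from hypergraph two-coloring. Our construction is different, because the knowledge is one fixed cluster graph. Its difficulty lies in explaining dependences between variables that may not be joined directly.

**Proof techniques.** Adding exogenous vertices to encode knowledge is an established device; compare Kocaoglu et al. (2019), Mooij et al. (2020) and Andrews et al. (2020). Our closure condition resembles the operations by which Sadeghi (2013) turns mixed graphs into ancestral graphs. The rerouting in Lemma 5 adapts an argument of Zhang and Spirtes (2005, Lemma 1).

**Research gap.** The results above concern knowledge that can be written as edge marks of an ancestral graph. A C-ADMG also forbids direct effects and confounders in the underlying causal graph, and edge marks cannot always express this. We identify the C-ADMGs for which they can.

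### 1.2 Preliminaries on mixed graphs and constraint-based causal discovery

An *ADMG* has directed and bidirected edges and no directed cycle. A pair of vertices may carry one edge of each kind. We write $pa$, $sib$ and $an$ for parents, siblings (bidirected neighbors) and ancestors. Every vertex is its own ancestor. Put $pa^+(y)=pa(y)\cup\{y\}$ and $sib^+(y)=sib(y)\cup\{y\}$. We write $G\equiv G'$ if two graphs have the same m-separations. As in RPK, there is no selection bias.

An ADMG is *ancestral* if no vertex is an ancestor of one of its siblings. A path from $x$ to $y$ is *inducing* if all its interior vertices are colliders and lie in $an(\{x,y\})$. A *MAG* is an ancestral graph with no inducing path between non-adjacent vertices.

The MAG $M(G)$ of an ADMG $G$ joins $x$ and $y$ when $G$ has an inducing path between them. The mark at $x$ is a tail if $x\in an_G(y)$ and an arrowhead otherwise. The graphs $G$ and $M(G)$ have the same ancestor relations and m-separations (Richardson and Spirtes, 2002).

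A mark is *invariant* in a class of MAGs if all members have it. A circle $\circ$ denotes an undetermined mark, and $\ast$ stands for any mark.

## 2 Cluster-ADMGs

A C-ADMG $G_C$ is an ADMG whose vertices are the blocks of a partition of the variables $V$. Variables are lower case, clusters are upper case, and $C(x)$ is the cluster of $x$. When we fix $G_C$, the cluster sizes remain arbitrary.

**Definition 1 (Compatibility).** An edge $x\to y$ is *allowed* if $C(x)\in pa^+(C(y))$. An edge $x\leftrightarrow y$ is *allowed* if $C(x)\in sib^+(C(y))$. An ADMG on $V$ is *compatible* with $G_C$ if all its edges are allowed. It is *exactly compatible* if, in addition, each edge of $G_C$ is realized by at least one edge between variables.

The first notion reads cluster edges as permissions, which is how C-FCI uses them. The second is the definition of Anand et al. (2023). For a true graph $G$, the data and the knowledge leave the class

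$$\mathcal R(G)=\{M(G') : G'\equiv G,\ G'\text{ compatible with }G_C\}.$$

We define $\mathcal R_{\rm ex}(G)$ in the same way, using exact compatibility.

**Definition 2 (Closed C-ADMG).** Write $Z\sqsubseteq Y$ if $Z\in an(Y)\cap sib^+(Y)$ in $G_C$. We call $G_C$ *closed* if

$$Z\sqsubseteq Y\quad\Longrightarrow\quad pa^+(Z)\subseteq pa^+(Y)\ \text{ and }\ sib^+(Z)\subseteq sib^+(Y).$$

For variables, $x\sqsubseteq y$ means $C(x)\sqsubseteq C(y)$.

In an ancestral C-ADMG the relation $\sqsubseteq$ on clusters is equality, so the graph is closed. Every C-ADMG with two clusters is closed as well. The following three graphs are not:

- the front-door graph $Z\to K\to Y$ with $Z\leftrightarrow Y$;
- the instrument graph $X\to Z\to Y$ with $Z\leftrightarrow Y$;
- the graph $X\leftrightarrow Z\to Y$ with $Z\leftrightarrow Y$.

### 2.1 Comparison to tiered background knowledge

The tiers of Andrews et al. (2020) correspond to a C-ADMG with $C_i\to C_j$ for all $i<j$ and no bidirected edge. Adding all bidirected edges gives tiers that may be confounded. Both graphs are closed. Patterns between these extremes need not be: for three tiers, forbidding confounding only between the first and the third destroys closedness. By Theorem 3, this one extra assumption makes complete orientation coNP-complete.

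## 3 Causal discovery with C-ADMGs

### 3.1 Cluster-FCI

C-FCI first translates $G_C$ into edge marks.

**Definition 3 (Partial mixed graph, RPK).** The graph $G_{pm}$ joins variables $x\in X$ and $y\in Y$ as follows.

1. If $X=Y$, the edge has two circles.
2. If both $X\to Y$ and $X\leftrightarrow Y$, the edge is $x\circ\!\!\to y$.
3. If exactly one edge joins $X$ and $Y$, that edge is copied.
4. If $X$ and $Y$ are non-adjacent, their edge in $M(G_C)$ is copied, provided there is one.

A MAG *fits* $G_{pm}$ if it arises from $G_{pm}$ by deleting edges and replacing circles. We write $\mathcal F(M)$ for the set of MAGs $N\equiv M$ that fit $G_{pm}$.

Fitting is how we read RPK's compatibility of a MAG with $G_C$. In particular, prescribed arrowheads are kept.

Our results concern the orientation phase of C-FCI. Its input is the true skeleton and a separating set for every non-adjacent pair, including pairs pruned in advance. With an independence oracle, the adjacency search of FCI supplies these (Spirtes et al., 2000).

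**Algorithm 1 (Orientation phase of C-FCI, RPK).**

1. Give each edge of the skeleton its marks from $G_{pm}$.
2. Replace $x\leftrightarrow y$ by $x\to y$ whenever there is a directed path from $x$ to $y$.
3. Apply R0 to all unshielded triples. Then apply R1–R4 and R8–R10 until none applies (see Appendix A.1).

We call C-FCI *sound and complete for* $G_C$ if, for every compatible $G$, the non-circle marks of its output are exactly the invariant marks of $\mathcal R(G)$. Under exact compatibility we use exactly compatible $G$ and $\mathcal R_{\rm ex}(G)$.

**Theorem 1 (Soundness and completeness of C-FCI).** *Let $G_C$ be closed.*

*(i) If the true MAG $M$ fits $G_{pm}$, the non-circle marks returned by C-FCI are exactly the invariant marks of $\mathcal F(M)$.*

*(ii) If $G$ is compatible, then $M(G)$ fits $G_{pm}$ and $\mathcal F(M(G))=\mathcal R(G)$.*

*(iii) If $G_C$ is ancestral and $G$ is exactly compatible, then $\mathcal R(G)=\mathcal R_{\rm ex}(G)$.*

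The proof is in Appendices A.2 and A.3. For ancestral $G_C$ the three classes coincide, so the conjecture of RPK holds under each notion of compatibility.

### 3.2 Beyond closed C-ADMGs

The hypotheses of Theorem 1 cannot be weakened.

**Theorem 2 (Exact range of C-FCI).** *C-FCI is sound and complete for $G_C$ if and only if $G_C$ is closed. Under exact compatibility, it is sound and complete if and only if $G_C$ is ancestral.*

The proof is in Appendix A.4. In some of its examples C-FCI returns a false mark. This does not contradict the soundness theorem of RPK as read above, because there the MAG of a compatible ADMG does not fit $G_{pm}$.

One might hope to repair these failures with further rules. Let $\mathrm{ORIENT}(G_C)$ be the following problem: given the clusters, a compatible ADMG $G$ and a mark of $M(G)$, decide whether the mark is invariant in $\mathcal R(G)$. Since $G$ is part of the input, the knowledge is consistent and every independence query can be answered in polynomial time.

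**Theorem 3 (Dichotomy).** *If $G_C$ is closed, $\mathrm{ORIENT}(G_C)$ is solvable in polynomial time, uniformly in $G_C$. For every fixed $G_C$ that is not closed, it is coNP-complete. Hardness holds for tails and for arrowheads, and also under exact compatibility.*

The proof is in Appendix A.5. For the front-door and instrument graphs, the hard instances even have the independence model of a DAG.

## 4 Conclusion

One local condition on the cluster graph decides whether complete discovery with latent confounders is tractable. For closed cluster graphs the existing rules of C-FCI identify every identifiable mark. For any other cluster graph, no polynomial-time method does so unless P = NP.

One case is left open. Under exact compatibility and for closed, non-ancestral cluster graphs, we show that C-FCI is incomplete but do not determine the complexity of complete orientation. Selection bias and cyclic cluster graphs are further directions.

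## References

- R. A. Ali, T. Richardson, P. Spirtes (2009). Markov equivalence for ancestral graphs. *Annals of Statistics* 37.
- T. Anand, A. Ribeiro, J. Tian, E. Bareinboim (2023). Causal effect identification in cluster DAGs. *AAAI*.
- B. Andrews, P. Spirtes, G. Cooper (2020). On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*.
- C. Bang, V. Didelez (2025). Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. arXiv:2503.21526.
- M. Kocaoglu, A. Jaber, K. Shanmugam, E. Bareinboim (2019). Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*.
- L. Lovász (1973). Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*.
- C. Meek (1995). Causal inference and causal explanation with background knowledge. *UAI*.
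- J. Mooij, S. Magliacane, T. Claassen (2020). Joint causal inference from multiple contexts. *JMLR* 21.
- T. Richardson, P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- J. M. Ruiz de Vargas, K. Padh, N. Kilbertus (2026). Cluster-DAGs as powerful background knowledge for causal discovery. *TMLR*; arXiv:2512.10032.
- K. Sadeghi (2013). Stable mixed graphs. *Bernoulli* 19.
- P. Spirtes, C. Glymour, R. Scheines (2000). *Causation, Prediction, and Search*. MIT Press.
- P. Spirtes, T. Richardson (1996). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.
- A. Venkateswaran, E. Perković (2024). Towards complete causal explanation with expert knowledge. arXiv:2407.07338.
- T.-Z. Wang, T. Qin, Z.-H. Zhou (2022). Sound and complete causal identification with latent variables given local background knowledge. *NeurIPS*.
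- T.-Z. Wang, Z.-H. Zhou (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.
- J. Zhang (2007). A characterization of Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*.
- J. Zhang (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
- J. Zhang, P. Spirtes (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.

## A Definitions, theorems and proofs

### A.1 Orientation rules and known results

A path $\langle\theta,q_1,\dots,q_k,b,y\rangle$ with $k\ge1$ is *discriminating* for $b$ if $\theta$ and $y$ are non-adjacent and each $q_i$ is a collider on the path and a parent of $y$. A path is *uncovered* if all its consecutive triples are unshielded. It is *potentially directed* (p.d.) if no edge has an arrowhead at its earlier vertex. In all our graphs, an edge with a tail has an arrowhead at its other end.

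The rules of Zhang (2008) are as follows.

- **R0.** Orient an unshielded triple as a collider if its middle vertex is not in the separating set of its ends.
- **R1.** If $\alpha\ast\!\!\to\beta\circ\!\!-\!\!\ast\,\gamma$ with $\alpha,\gamma$ non-adjacent, orient $\beta\to\gamma$.
- **R2.** If $\alpha\to\beta\ast\!\!\to\gamma$ or $\alpha\ast\!\!\to\beta\to\gamma$, orient $\alpha\ast\!\!-\!\!\circ\,\gamma$ as $\alpha\ast\!\!\to\gamma$.
- **R3.** If $\langle\alpha,\beta,\gamma\rangle$ is an unshielded collider and $\langle\alpha,\theta,\gamma\rangle$ has two circles at $\theta$, orient $\theta\ast\!\!-\!\!\circ\,\beta$ as $\theta\ast\!\!\to\beta$.
- **R4.** Given a discriminating path as above with $b\circ\!\!-\!\!\ast\,y$, orient $b\to y$ if $b$ is in the separating set of $\theta,y$. Otherwise orient $q_k\leftrightarrow b\leftrightarrow y$.

The remaining rules turn $\alpha\circ\!\!\to\gamma$ into $\alpha\to\gamma$ under the following conditions.

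- **R8.** There is a path $\alpha\to\beta\to\gamma$.
- **R9.** There is an uncovered p.d. path $\langle\alpha,\beta,\dots,\gamma\rangle$ with $\beta,\gamma$ distinct and non-adjacent.
- **R10.** There are uncovered p.d. paths from $\alpha$ to two parents of $\gamma$, and their second vertices are distinct and non-adjacent.

We use three published results on MAGs without undirected edges.

**(F1)** (Spirtes and Richardson, 1996; see Zhang, 2007, Section 2.2.) Two MAGs are equivalent if and only if they have the same skeleton, the same unshielded colliders, and the same collider status of $b$ on every path that is discriminating for $b$ in both. The middle vertex of an unshielded triple, or a discriminated vertex, lies in no separating set of the two ends if it is a collider, and in all of them otherwise.

**(F2)** (Zhang, 2007, 2008.) Start from the skeleton of a MAG with circles everywhere. Applying R0 and then R1–R4 exhaustively yields all invariant arrowheads of its equivalence class. Continuing with R8–R10 yields exactly the invariant marks.

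**(F3)** (Zhang and Spirtes, 2005, Theorem 3 and Lemma 2.) Equivalent MAGs are connected by single mark changes through equivalent MAGs. Reversing an edge $s\to t$ gives an equivalent MAG if $pa(t)=pa^+(s)$ and $sib(t)=sib(s)$.

We also use two elementary observations. First, a walk from $x$ to $y$ whose interior vertices are colliders in $an(\{x,y\})$ shortens to an inducing path. Second, if an inducing path from $x$ to $y$ starts with $x\to v$, then $v\notin an(x)$, so $x\in an(y)$. Hence the path is into $x$ whenever $x\notin an(y)$. It is entirely bidirected when $x$ and $y$ are *incomparable*, meaning that neither is an ancestor of the other.

### A.2 Soundness and completeness of C-FCI

**Lemma 1 (Soundness).** *For any $G_C$ and true MAG $M$, every non-circle mark returned by C-FCI occurs in every $N\in\mathcal F(M)$.*

*Proof.* This is the usual argument. The marks of step 1 occur in $N$, so step 2 does nothing. R0 and R4 are correct by (F1). After R0, every unshielded triple not marked as a collider is a non-collider in $N$, which gives R1. R2 and R8 follow from ancestrality. In R3, $N$ contains $\theta\to\alpha$ or $\theta\to\gamma$, and the argument for R2 applies.

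If the first edge of an uncovered p.d. path is directed forward in $N$, then so are all its edges, since its triples are non-colliders. Suppose that $N$ had $\alpha\leftrightarrow\gamma$ in R9 or R10. In R9, the non-collider $\langle\gamma,\alpha,\beta\rangle$ forces $\alpha\to\beta$. In R10, the non-collider at $\alpha$ between the two second vertices forces one path to start forward. Either way $\alpha\in an_N(\gamma)$, a contradiction. $\square$

For the rest of A.2 and in A.3, $G_C$ is closed.

**Lemma 2 (Consequences of closedness).**

*(a) If $Z\sqsubseteq Y$ and a bidirected path inside $an(Y)$ joins $K$ to $Z$, then $K\sqsubseteq Y$. In particular, $\sqsubseteq$ is transitive.*

*(b) On an edge of $G_{pm}$ between $x$ and $y$, the mark at $x$ is a circle if and only if $x\sqsubseteq y$. All directed edges of a MAG that fits $G_{pm}$ are allowed.*

*(c) Let $N$ fit $G_{pm}$ and contain $q\to y$, and let $b\sqsubseteq y$. If $q\leftrightarrow b$ in $N$, or if $b\sqsubseteq q$, then $q\sqsubseteq y$.*

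*Proof.* (a) A sibling of $Z$ lies in $sib^+(Y)$. If it also lies in $an(Y)$, it is $\sqsubseteq Y$. Now use induction along the path.

(b) For $X\neq Y$, closedness shows that $X\sqsubseteq Y$ holds exactly when both $X\to Y$ and $X\leftrightarrow Y$. This gives the first claim.

For the second, it suffices to show that item 4 of Definition 3 creates no directed edge. Suppose that $X\in an(Y)$ and that an inducing path joins $X$ to $Y$. It lies in $an(Y)$ and has the form $X\ast\!\!\to Z\leftrightarrow\dots\leftrightarrow Y$. By (a), $Z\sqsubseteq Y$. Closedness then makes $X$ and $Y$ adjacent, so item 4 does not apply.

(c) Both $C(q)$ and $C(b)$ lie in $an(C(y))$. By Definitions 2 and 3, they are equal or joined by a bidirected path inside $an(\{C(q),C(b)\})$. Apply (a). $\square$

We now encode the knowledge in a larger MAG. Let $M$ fit $G_{pm}$. For each cluster $K$, add two *auxiliary* vertices $w_K,w'_K$, with edges $w_K\to x\leftarrow w'_K$ for all $x$ such that $K\sqsubseteq C(x)$. Call the result $M^+$. By transitivity, every auxiliary vertex $w$ satisfies

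$$w\to x\ \text{ and }\ x\sqsubseteq y\quad\Longrightarrow\quad w\to y.\tag{1}$$

**Lemma 3 (Augmentation).**

*(a) $M^+$ is a MAG.*

*(b) If $N\equiv M^+$ is a MAG, its induced subgraph $N[V]$ belongs to $\mathcal F(M)$.*

*(c) If $N\in\mathcal F(M)$, then $N^+\equiv M^+$.*

*Proof.* (a) The graph is clearly ancestral. Auxiliary vertices are never colliders, so an inducing path with both ends in $V$ lies in $M$. Consider an inducing path from an auxiliary vertex to a vertex $y$. If it has interior vertices, they are all proper ancestors of $y$. The last one has an arrowhead on its edge to $y$, contradicting ancestrality.

(b) Induced subgraphs of MAGs are MAGs, and $N[V]\equiv M$ by (F1). Let $x,y\in V$ be adjacent with $x\not\sqsubseteq y$, and put $K=C(x)$. The unshielded collider $\langle w_K,x,w'_K\rangle$ gives $w_K\ast\!\!\to x$ in $N$. The triple $\langle w_K,x,y\rangle$ is unshielded, so its collider status determines the mark at $x$ on the edge to $y$. This mark is therefore the same in $N$ and $M$. By Lemma 2(b), $N[V]$ fits $G_{pm}$.

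(c) We check (F1) for triples and paths that contain an auxiliary vertex. A triple with an auxiliary middle vertex is a non-collider in both graphs. One with two auxiliary ends is a collider in both. For an unshielded triple $\langle w,x,y\rangle$ with $x,y\in V$, (1) gives $x\not\sqsubseteq y$, so $G_{pm}$ fixes its status.

Let $\langle\theta,q_1,\dots,q_k,b,y\rangle$ be discriminating in both graphs, with $b$ a collider in one of them. In that graph every vertex of the path except possibly $\theta$ receives an arrowhead, and so lies in $V$. We may thus assume that $\theta$ is auxiliary.

If $b\sqsubseteq y$, then Lemma 2(c) gives $q_k\sqsubseteq y,\dots,q_1\sqsubseteq y$ in turn. By (1), $\theta$ is then adjacent to $y$, which is false. So $b\not\sqsubseteq y$, and the arrowhead at $b$ on the edge to $y$ occurs in both graphs. Ancestrality excludes $b\to q_k\to y$, so $b$ is a collider in both. $\square$

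**Proof of Theorem 1(i).** Let $P$ be the output of C-FCI. Its non-circle marks are invariant in $\mathcal F(M)$ by Lemma 1. By Lemma 3(b), every invariant mark of $\mathcal F(M)$ is invariant in the equivalence class of $M^+$. It is therefore found by the run described in (F2), applied to $M^+$.

We show by induction along this run that every mark it places on an edge inside $V$ is also in $P$. Both the run and $P$ agree with $M$, so it is enough to show that $P$ has no circle there. We use throughout that no rule applies to $P$.

During the run, no auxiliary vertex receives an arrowhead. After R0, every edge at an auxiliary vertex has an arrowhead at its end in $V$. Consider a step that changes an edge inside $V$.

*R0 and R1.* If the triple lies in $V$, the same rule excludes the circle at its middle vertex in $P$. Otherwise it is $\langle w,x,y\rangle$ with $w$ auxiliary. Then $x\not\sqsubseteq y$ by (1), so $G_{pm}$ fixes the mark at $x$. For R1, the resulting tail in $P$ comes with an arrowhead at the other end.

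*R2 and R8.* The vertex $\beta$ has an arrowhead, so all three vertices lie in $V$. The required arrowheads and tails are in $P$ by induction, and hence so is the conclusion.

*R3.* The circles at $\theta$ show that $\alpha,\gamma\in V$ and that $\langle\alpha,\theta,\gamma\rangle$ is a non-collider. If both circles remain in $P$, then R3 gives the conclusion. Otherwise one of these marks is a tail in $P$, either directly or by R1. So $P$ has $\theta\to\alpha\ast\!\!\to\beta$ or $\theta\to\gamma\ast\!\!\to\beta$, and R2 gives $\theta\ast\!\!\to\beta$.

*R4.* The changed edges contain $b$, so $b\in V$, and only $\theta$ can be auxiliary. We first show that $P$ has no circle at $b$ on the edge to $y$. If $\theta\in V$, this follows from R4. If $b\not\sqsubseteq y$, it follows from Lemma 2(b).

Suppose then that $\theta$ is auxiliary and $b\sqsubseteq y$. By (1), $q_1\not\sqsubseteq y$. Applying Lemma 2(c) along the path gives $q_k\not\sqsubseteq y$. By the same lemma, $M$ does not contain $q_k\leftrightarrow b$, and $b\not\sqsubseteq q_k$. Thus $M$ contains $b\to q_k$, and $G_{pm}$ prescribes this edge. So $P$ contains $b\to q_k\to y$, and R2 and R8 give $b\to y$.

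The other marks placed by R4 follow from R2. The path $b\ast\!\!\to q_k\to y$ gives the arrowhead at $y$. In the collider case, $q_k\to y\ast\!\!\to b$ gives $q_k\ast\!\!\to b$.

*R9 and R10.* A p.d. path that starts in $V$ cannot enter an auxiliary vertex, so all vertices involved lie in $V$. At this stage the run has found every invariant arrowhead of the class of $M^+$. These include all arrowheads of $P$, by Lemmas 1 and 3(b). The paths are therefore p.d. in $P$ as well, and the same rule gives the tail. $\square$

### A.3 From MAGs to compatible causal graphs

A MAG that fits $G_{pm}$ may contain bidirected edges that are not allowed. We must show that inducing paths can account for all of them.

A *support* of an edge $x\leftrightarrow y$ of a MAG $N$ is a path from $x$ to $y$ that consists of allowed bidirected edges of $N$ and lies in $an_N(\{x,y\})$. An allowed edge supports itself. We call $N$ *supported* if all its bidirected edges have a support.

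**Lemma 4 (MAGs of compatible graphs).** *If $G$ is compatible, then $M(G)$ fits $G_{pm}$ and is supported.*

*Proof.* Take an inducing path of $G$ between $x\in X$ and $y\in Y$, where $X\ne Y$.

Suppose that $X\in an(Y)$. Then $y\notin an_G(x)$, so the path has the form $x\ast\!\!\to v\leftrightarrow\dots\leftrightarrow y$, possibly with $v=y$. Its clusters lie in $an(Y)$, so $v\sqsubseteq y$ by Lemma 2(a). If the first edge is $x\to v$, closedness gives $X\to Y$, and $M(G)$ has $x\to y$. If it is $x\leftrightarrow v$, then $X\sqsubseteq Y$ and $G_{pm}$ has $x\circ\!\!\to y$. In both cases the edge of $M(G)$ fits.

Suppose that $X$ and $Y$ are incomparable. Then the path is bidirected and projects to a bidirected walk inside $an(\{X,Y\})$. Both $G_{pm}$ and $M(G)$ have $x\leftrightarrow y$. This proves that $M(G)$ fits.

Now fix an edge $x\leftrightarrow y$ of $M(G)$. Call distinct vertices $u,v$ *linked* if $u\leftrightarrow v$ is allowed and $G$ has a bidirected path between them inside $an_G(\{u,v\})$. An inducing path from $x$ to $y$ gives a sequence $x=z_0,\dots,z_m=y$ in $an_G(\{x,y\})$ whose consecutive vertices are linked. Take a shortest such sequence.

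Suppose that $z_i\in an_G(z_{i+1})$. Then $i>0$, since otherwise $x\in an_G(y)$ or $G$ has a directed cycle. Also $z_i\sqsubseteq z_{i+1}$, so closedness allows $z_{i-1}\leftrightarrow z_{i+1}$. The two linking paths at $z_i$ both lie in $an_G(\{z_{i-1},z_{i+1}\})$. Hence $z_{i-1}$ and $z_{i+1}$ are linked, contradicting minimality. The case $z_{i+1}\in an_G(z_i)$ is symmetric.

Consecutive vertices are therefore incomparable and joined by inducing paths. The sequence is a support in $M(G)$. $\square$

**Lemma 5 (Supports persist).** *If one member of $\mathcal F(M)$ is supported, then all are.*

*Proof.* By Lemma 3(c), (F3) and Lemma 3(b), the members of $\mathcal F(M)$ are connected by single mark changes within $\mathcal F(M)$. So let $N_1,N_2\in\mathcal F(M)$ differ only in that $N_1$ has $a\to b$ and $N_2$ has $a\leftrightarrow b$. By Lemma 2(b), $a\sqsubseteq b$, so $a\leftrightarrow b$ is allowed. We need two facts.

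(A) *Every parent $p$ of $a$ is a parent of $b$.* The triple $\langle p,a,b\rangle$ changes its collider status, so $p$ is adjacent to $b$. Moreover $p\in an_{N_1}(b)$.

(B) *If a path $a=c_0\leftrightarrow\dots\leftrightarrow c_j$ with $j\ge1$ avoids $b$, and $c_1,\dots,c_{j-1}$ are parents of $b$, then $c_j\ast\!\!\to b$.* If $c_j$ and $b$ were non-adjacent, then $\langle c_j,\dots,c_1,a,b\rangle$ would be an unshielded triple or a discriminating path in both graphs. The status of $a$ on it changes, contradicting (F1). The edge $b\to c_j$ is impossible, because $N_1$ contains $c_{j-1}\to b$ and $c_{j-1}\leftrightarrow c_j$.

Let $x\leftrightarrow y$ be an edge that is not allowed. It occurs in both graphs. Given a support $\pi$ in one of them, we find one in the other. Put $A_i=an_{N_i}(\{x,y\})$. By (A),

$$A_1\setminus\{a\}\subseteq A_2\subseteq A_1.$$

If $\pi$ avoids $a$, it is a support in both graphs. The same holds if $b\notin A_1$, because then $A_1=A_2$ and $\pi$ avoids $b$.

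Assume that $a$ lies on $\pi$ and $b\in A_1$. Neither $x$ nor $y$ is a parent of $b$ in $N_1$, since they are incomparable and $N_1$ is acyclic. In particular $a\notin\{x,y\}$. Let $a=c_0,\dots,c_m=x$ be the part of $\pi$ from $a$ to $x$. We construct a path from $b$ to $x$ that avoids $a$.

If $b$ lies on this part, take the subpath from $b$ to $x$. Otherwise let $j\ge1$ be least such that $c_j$ is not a parent of $b$. By (B), $c_j\leftrightarrow b$. Starting from $a\sqsubseteq b$, Lemma 2(c) gives $c_{j-1}\sqsubseteq b$. Since $c_j\leftrightarrow c_{j-1}$ is allowed, closedness allows $c_j\leftrightarrow b$. Take the path $b,c_j,\dots,c_m$.

Construct a path from $b$ to $y$ in the same way. The two paths use allowed bidirected edges inside $A_1\setminus\{a\}$. Their union contains a support in both graphs. $\square$

**Proof of Theorem 1(ii).** Put $M=M(G)$. Lemma 4 shows that $M$ fits $G_{pm}$ and that $\mathcal R(G)\subseteq\mathcal F(M)$.

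Conversely, let $N\in\mathcal F(M)$. It is supported by Lemmas 4 and 5. Obtain $G'$ from $N$ by deleting the bidirected edges that are not allowed. By Lemma 2(b), $G'$ is compatible. It has the same ancestor relations as $N$. The support of each deleted edge is an inducing path in $G'$, and every inducing path of $G'$ is one of $N$. Hence $M(G')=N$, and $N\in\mathcal R(G)$. $\square$

**Proof of Theorem 1(iii).** In an ancestral $G_C$, no pair of clusters carries two edges. So each edge of $G$ between different clusters has both of its marks prescribed by $G_{pm}$, and it occurs in every $N\in\mathcal F(M)$. It is allowed, so it remains in the graph $G'$ just constructed. Thus $G'$ is exactly compatible. $\square$

### A.4 Necessity of the conditions

The examples here and in A.5 use only some of the clusters. We *pad* them as follows. Add an isolated variable to each cluster. For each edge of $G_C$, add two new variables joined only by a copy of that edge.

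The padded graph is exactly compatible, and the new edges fit $G_{pm}$. Equivalent graphs have the same connected components, and equivalence is decided component by component. So on the original variables, both $\mathcal R$ and $\mathcal R_{\rm ex}$ of the padded graph restrict to the original class $\mathcal R$. Each example therefore serves for both notions of compatibility.

**Proof of Theorem 2.** Sufficiency is Theorem 1. Suppose that $G_C$ is not closed. We use the first of the following cases that applies, with $x\in X$, $y\in Y$ and $p,z\in Z$.

*Case 1: some distinct $Z\sqsubseteq Y$ have no edge $Z\to Y$.* Follow a directed cluster path to form $G$ with edges $p\to z\to k_1\to\dots\to k_m\to y$ and $z\leftrightarrow y$. Then $M(G)$ contains $p\to y$, and the only other neighbor of $p$ is $z$. C-FCI starts with $p\leftrightarrow y$ and with two circles between $p$ and $z$. No directed edge touches $p$, so step 2 keeps the false arrowhead at $p$.

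*Case 2: $X\to Z\sqsubseteq Y$ and $X\notin pa^+(Y)$.* Since Case 1 does not apply, $Z\to Y$ is present and $X\leftrightarrow Y$ is absent. Let $G$ have edges $x\to z\to y$ and $z\leftrightarrow y$. In any compatible equivalent graph, the inducing path from $x$ to $y$ passes through $z$, and $z\notin an(x)$. So $z\to y$ is invariant in $\mathcal R(G)$.

However, the complete MAG with edges $x\to z$, $x\to y$ and $z\leftrightarrow y$ belongs to $\mathcal F(M(G))$. By Lemma 1, C-FCI misses the tail at $z$.

*Case 3: $X\leftrightarrow Z\sqsubseteq Y$ and $X\notin sib^+(Y)$.* Let $G$ have edges $p\to z\to y$ and $x\leftrightarrow z\leftrightarrow y$. Then $M(G)$ contains $x\leftrightarrow y$, and its only non-adjacent pair is $p,x$. If $X$ and $Y$ are comparable, $G_{pm}$ has a directed edge between $x$ and $y$, so C-FCI returns a false tail.

If they are incomparable, no edge between $x$ and $y$ is allowed. In any compatible equivalent graph, the inducing path from $x$ to $y$ then passes through $z$. The unshielded collider $\langle p,z,x\rangle$ gives $z\notin an(x)$, so $z\to y$ is invariant. But the MAG with the same skeleton and only bidirected edges belongs to $\mathcal F(M(G))$. Again C-FCI misses a tail.

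It remains to treat exact compatibility when $G_C$ is closed but not ancestral. Then both $Z\to Y$ and $Z\leftrightarrow Y$ occur for some pair of clusters. Let $G$ consist of the padding alone, with a single pair $z,y$ realizing both of these edges. No other pair in $Z\times Y$ is adjacent, so $z\to y$ is invariant in $\mathcal R_{\rm ex}(G)$. Replacing it by $z\leftrightarrow y$ gives a member of $\mathcal F(M(G))$, so C-FCI misses the tail. $\square$

### A.5 The dichotomy

We now prove Theorem 3.

**Upper bounds.** The MAG $M(G)$ and its separating sets can be computed in polynomial time, and so can equivalence of MAGs (Richardson and Spirtes, 2002; Ali et al., 2009). A compatible (or exactly compatible) equivalent graph with the opposite mark certifies non-invariance. So the problem is in coNP.

For closed $G_C$, Algorithm 1 solves the problem by Theorem 1. It changes $O(|V|^2)$ marks, and discriminating paths are found by graph search. In R9 and R10 we may use uncovered p.d. walks in place of paths, and these are found by a search over ordered pairs of adjacent vertices. The proof of Lemma 1 applies unchanged to walks, so the output is the same. The running time is polynomial.

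**Construction.** Suppose that $G_C$ is not closed. There are distinct clusters $Z\sqsubseteq Y$ and a cluster $X$ such that

$$\text{(a)}\ \ X\in pa^+(Z)\setminus pa^+(Y)\qquad\text{or}\qquad\text{(b)}\ \ X\in sib^+(Z)\setminus sib^+(Y).$$

In case (a), $X=Z$ is possible. Let $\rightsquigarrow$ denote $\to$ in case (a) and $\leftrightarrow$ in case (b). Edges $\rightsquigarrow$ are allowed from $X$ to $Z$, but not from $X$ to $Y$. Fix a directed path $Z=K_0\to\dots\to K_m\to Y$ with $m\ge0$.

We reduce from hypergraph two-coloring, which is NP-complete (Lovász, 1973). The input is a family $\mathcal E$ of non-empty subsets of a set $U$. The question is whether $U$ has a *proper* two-coloring, in which every $e\in\mathcal E$ contains both colors. We assume that $\mathcal E$ is non-empty and list each member twice.

Use the following variables:

- in $X$, a variable $x_e$ for each listed set $e$, and in case (a) two more variables $r,r'$;
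- in $Z$, the elements of $U$ and variables $s,t,p_0,p_1$;
- in each $K_i$, a variable $k_i$;
- in $Y$, variables $y_0,y_1$.

Put $T=U\cup\{s\}$. For a partial coloring $f$ of $T$ with colors $0,1$, let $G_f$ have the following edges, for all $e\in\mathcal E$ and $c\in\{0,1\}$:

1. $x_e\rightsquigarrow v$ for $v\in e\cup\{s,t\}$, and $s\to t$;
2. $v\to p_c$ for $v\in T$;
3. $p_c\to k_0\to\dots\to k_m\to y_c$ and $p_c\leftrightarrow y_c$;
4. $v\leftrightarrow y_{f(v)}$ for each colored $v\in T$;
5. in case (a), $r\to x_e\leftarrow r'$.

Each $G_f$ is a compatible ADMG. Call $f$ *good* if every set $e\cup\{s\}$ contains both colors.

**All good colorings give the same MAG.** Every bidirected edge of $G_f$ has an endpoint without children, namely some $y_c$ or, in case (b), some $x_e$. Interior vertices of an inducing path have children, and consecutive ones are joined by bidirected edges. So an inducing path has at most one interior vertex $v$.

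Such a $v$ is an ancestor of one endpoint, and by acyclicity the edge to that endpoint is bidirected. This endpoint is some $y_c$, because in case (b) the $x_e$ have no parents. The inducing paths with an interior vertex are therefore exactly

$$u\to p_c\leftrightarrow y_c\quad(u\in T),\qquad x_e\rightsquigarrow v\leftrightarrow y_c\quad(v\in e\cup\{s\},\ f(v)=c).$$

For good $f$, the MAG $M=M(G_f)$ thus does not depend on $f$. Its edges at $y_c$ are $v\to y_c$ for $v\in T\cup\{p_c,k_m\}$, and $x_e\rightsquigarrow y_c$ for all $e$. Its edges away from $y_0,y_1$ are those of $G_f$. In particular, $y_c$ is not adjacent to $t$, $r$, $r'$ or $y_{1-c}$.

The reduction outputs $G=G_f$ for the good coloring that gives $s$ color 1 and all of $U$ color 0. The queried mark is either of the two marks of $s\to t$.

**A proper coloring makes both marks non-invariant.** Let $f$ color $U$ properly and leave $s$ uncolored. Then $f$ is good. Reverse $s\to t$ in $G_f$. The result is a compatible ADMG. Since $s$ is uncolored, the list of inducing paths above is unchanged, so its MAG is $M$ with $s\to t$ reversed. In $M$ we have $pa(t)=pa^+(s)$ and $sib(t)=sib(s)$. By (F3), the reversed MAG is equivalent to $M$ and so lies in $\mathcal R(G)$.

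**A non-invariant mark gives a proper coloring.** Let $G'\equiv G$ be compatible, and suppose that $M'=M(G')$ does not contain $s\to t$. Then $M'$ contains $t\ast\!\!\to s$.

Let $D_c$ consist of $y_c$ and the vertices joined to it by a bidirected path of $G'$ inside $an_{G'}(y_c)$. Such a path is inducing, so every vertex of $D_c\setminus\{y_c\}$ is adjacent to $y_c$ in $M$. The sets $D_0$ and $D_1$ are disjoint, since a common vertex would give an inducing path between $y_0$ and $y_1$. Moreover,

$$v\in D_c,\quad u\ast\!\!\to v\text{ in }M',\quad u\ne y_c\quad\Longrightarrow\quad u\text{ is adjacent to }y_c\text{ in }M.\tag{2}$$

Indeed, an inducing path of $G'$ from $u$ to $v$ is into $v$. Appending the bidirected path from $v$ to $y_c$ gives a walk whose interior vertices are colliders in $an_{G'}(\{u,y_c\})$. Taking $u=t$ in (2) shows that $s\notin D_c$.

Fix $e$ and $c$. Take an inducing path of $G'$ from $x_e$ to $y_c$, and let $v$ be its second vertex. We claim that $v\in D_c$ and that the first edge is $x_e\rightsquigarrow v$.

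In case (a), the unshielded collider $\langle r,x_e,r'\rangle$ gives $r\ast\!\!\to x_e$ in $M'$. The unshielded non-collider $\langle r,x_e,y_c\rangle$ then gives $x_e\to y_c$. So the inducing path lies in $an_{G'}(y_c)$ and is into $y_c$, whence $v\in D_c$. Taking $u=r$ in (2) shows that $x_e\notin D_c$. The first edge is therefore $x_e\to v$.

In case (b), every edge at $x_e$ is bidirected in $M'$. The arrowhead at a neighbor $u$ belongs to the unshielded collider $\langle x_e,u,x_{e'}\rangle$, where $e'$ is the other copy of $e$. The arrowheads at $x_e$ belong to unshielded colliders with end pairs $(z,s)$ for $z\in e$, $(t,y_0)$ and $(y_0,y_1)$. Hence $x_e$ has no parents in $G'$ and is incomparable with $y_c$. The inducing path is bidirected, and its vertices after $x_e$ lie in $an_{G'}(y_c)$. This proves the claim.

Since $x_e\rightsquigarrow y_c$ is not allowed, $v\neq y_c$. So $v$ is adjacent in $M$ to both $x_e$ and $y_c$, which forces $v\in e\cup\{s\}$. As $s\notin D_c$, we obtain $e\cap D_c\ne\emptyset$.

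Every $e$ thus meets both of the disjoint sets $D_0$ and $D_1$. Giving $U\cap D_0$ color 0 and the rest of $U$ color 1 is a proper coloring.

Each mark of $s\to t$ is therefore invariant in $\mathcal R(G)$ if and only if $\mathcal E$ has no proper two-coloring. The construction takes polynomial time, and padding extends it to exact compatibility. This proves Theorem 3. $\square$
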